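\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}

\begin{document}

\title{The Tradeoff Between Time Complexity and Error Exponent in Universal Outlying Sequence Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Universal outlying sequence detection is studied when the $M$ sequences have distinct unknown distributions that form a typical cluster and an outlying cluster. Exponential consistency is known to be achievable in linear time. This paper determines how much of the \textit{optimal} error exponent can be retained in a given time. For clusters that are close to each other, the fraction that can be guaranteed in time $t$, $M\le t\le M^2$, is shown to be $t/M^2$, up to factors $M^{o(1)}$. The converse assumes the strong exponential time hypothesis and a slowly growing alphabet. Thus linear complexity costs a factor $M$ in the exponent, and quadratic complexity removes the loss. If very small probabilities are allowed, every polynomial-time test loses an exponential factor unless $\mathrm{NP}=\mathrm{RP}$. For densely populated clusters, in contrast, linear-time tests approach the exponents achievable with known distributions.
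\end{abstract}

\section{Introduction}

We consider the task of identifying the outlying sequences among $M$ sequences of $n$ independent and identically distributed (i.i.d.) discrete samples, when none of the generating distributions is known. We work in the cluster model of Bu, Zou and Veeravalli \cite{bzv}. Every sequence may have its own distribution. The only assumption is that the divergences within the typical group and within the outlying group are smaller than the divergences between the groups. This suits applications such as sensor monitoring, where no two healthy units behave identically.

It was shown in \cite{bzv} that one step of a clustering algorithm, with time complexity linear in $M$, is exponentially consistent in this model. Two questions remain: (1) what is the best error exponent of a universal test; and (2) how much of it must be given up in exchange for low complexity?

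When the typical distributions are identical, the usual benchmark is the generalized likelihood (GL) test of \cite{lnv}, which is asymptotically optimal as $M\to\infty$. Low-complexity alternatives for that case have been developed in \cite{bzv,diao,zhu,geiger}. In particular, the mean-based test of \cite{geiger} attains the known-distribution exponent when the outliers are identical and form a known, vanishing fraction of the sequences. For clusters of distinct distributions, the results of \cite{bzv,wang} are lower bounds on the exponents of particular algorithms. We know of no computational converse for this model.

We compare a test with the best possible exponent on each instance, in the spirit of the competitive minimax criterion of Feder and Merhav \cite{fm}. Gaps between statistical and computational performance are often derived from average-case conjectures, as in \cite{br}. An error exponent, however, is determined by the most likely input on which the test fails. This allows us to use worst-case assumptions.

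Our results are the following. We characterize the optimal exponent (Theorem \ref{thm:opt}). We construct tests that run in time about $t$ and retain a fraction of order $t/M^2$ of it (Theorem \ref{thm:ach}), and we show that this fraction is best possible under the strong exponential time hypothesis (Theorem \ref{thm:seth}). The achievability result requires the clusters to be close when they are defined by the KL divergence. It has no such restriction when they are defined by the Hellinger distance. We then show that rare symbols can make the loss exponential for all polynomial-time tests (Theorem \ref{thm:np}). Finally, we give linear-time tests that are asymptotically optimal for densely populated clusters (Theorem \ref{thm:dense}).

Our tests use farthest-first traversal \cite{gonzalez} and barycentric spanners \cite{ak}. The first converse builds on Williams's reduction from satisfiability to orthogonal vectors \cite{w05} and on his dimension reduction for furthest pairs \cite{w18}.

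Section \ref{sec:model} gives the model, and Section \ref{sec:opt} the optimal exponent. Section \ref{sec:tests} presents the tests, and Section \ref{sec:lower} the converses. Section \ref{sec:dense} treats dense clusters, and Section \ref{sec:con} concludes.

\section{Problem Model}\label{sec:model}

Let $\Y$ be a finite alphabet and $M\ge3$. An \emph{instance} is a tuple $p=(p_1,\dots,p_M)$ of probability mass functions (pmfs) on $\Y$ with
\[
\lambda=\lambda(p)\triangleq\min_{i,y}p_i(y)>0.
\]
The sequences are independent, and the $i$-th consists of $n$ i.i.d.\ samples from $p_i$. Its empirical distribution is $\gamma_i$, and $\gamma=(\gamma_1,\dots,\gamma_M)$. We write $D$ for the KL divergence and $h(\pi,\mu)=\|\sqrt\pi-\sqrt\mu\|_2^2$ for the squared Hellinger distance. For tuples, $D(q\|p)$ and $h(q,p)$ are sums over the $M$ components.

The outlying set belongs to $\cS=\{S\subset\{1,\dots,M\}:1\le|S|<M/2\}$. We say that $S$ \emph{separates} $i$ and $j$ if it contains exactly one of them. Let $\cC_S$ be the set of instances with
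\begin{equation}\label{eq:cluster}
\max_{i,j\text{ not separated}}\Delta(p_i,p_j)<r(p)\triangleq\min_{i,j\text{ separated}}\Delta(p_i,p_j),
\end{equation}
where pairs are ordered. The \emph{KL model}, $\Delta=D/2$, is that of \cite{bzv}; the factor $1/2$ is only a normalization. The \emph{Hellinger model} has $\Delta=h$.

If $S\ne S'$, then each of these sets separates some pair that the other does not. Hence the open sets $\cC_S$ are disjoint. A \emph{rival} of $p\in\cC_S$ is an instance in $\cC_{S'}$ for some $S'\ne S$.

The error exponent of a test $\delta$ at $p\in\cC_S$ is
\[
\alpha(\delta,p)\triangleq\liminf_{n\to\infty}-\frac1n\log\mathbb P_p(\delta\ne S).
\]
The test is \emph{universally exponentially consistent} if this is positive for every $S$ and every $p\in\cC_S$.

\subsection{Time Complexity}

As in \cite{bzv}, our tests are rules $\gamma\mapsto\delta(\gamma)$ that do not otherwise depend on $n$, and complexity is measured once $\gamma$ has been formed. A rule depending on $n$ could simply switch to exhaustive search for huge $n$. Our upper bounds count arithmetic operations, logarithms and square roots at unit cost. Our lower bounds are for programs on an ordinary word RAM, and use only inputs whose entries have $O(\log M)$ bits. A randomized test draws a seed independently of the data, and its exponent is evaluated with the seed fixed.

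\section{Optimal Error Exponent}\label{sec:opt}

In this section, we ignore complexity. Define
\begin{gather*}
\alpha^*(p)\triangleq\inf\{D(p'\|p):p'\text{ is a rival of }p\},\\
\delta_{\rm ex}(\gamma)\triangleq\argmin_{S\in\cS}\ \inf_{p'\in\cC_S}h(\gamma,p').
\end{gather*}
The next result follows from classical arguments and supplies our benchmark.

\begin{theorem}\label{thm:opt}
In either model, the largest exponent at $p\in\cC_S$ of any universally exponentially consistent test is $\alpha^*(p)$. Moreover, simultaneously for all such $p$,
\[
\alpha(\delta_{\rm ex},p)\ge\frac{\alpha^*(p)}{36+16\log(1/\lambda)}.
\]
\end{theorem}

\begin{proof}
For a rival $p'$, data processing gives
\[
nD(p'\|p)\ge-\mathbb P_{p'}(\delta\ne S)\log\mathbb P_p(\delta\ne S)-\log2 .
\]
Consistency gives $\mathbb P_{p'}(\delta\ne S)\to1$, so $\alpha(\delta,p)\le\alpha^*(p)$. By Lemma \ref{lem:types} in Appendix \ref{app:lem}, equality holds for the test that returns $S'$ when $\gamma\in\cC_{S'}$ and returns $S$ when $\gamma$ lies in no class. That test is universally exponentially consistent because the classes are open.

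If $\delta_{\rm ex}(\gamma)\ne S$, the triangle inequality gives $\inf_{p'}h(p',p)\le4h(\gamma,p)$, where $p'$ ranges over rivals. The second claim now follows from Lemmas \ref{lem:types} and \ref{lem:hd}.
\end{proof}

\begin{definition}
A test is \emph{$\xi$-efficient} at $p$ if $\alpha(\delta,p)\ge\xi\,\alpha^*(p)$. For a randomized test, this must hold with probability at least $0.9$ over the seed.
\end{definition}

\begin{example}
The one-step test of \cite{bzv} uses an arbitrary $\gamma_i$ and the empirical distribution farthest from it as cluster centers. Take five Bernoulli distributions with means $\frac12+\kappa(1,0,\frac12,2+\epsilon,3)$, where $\kappa\ll\epsilon\ll1$, and start from the first. Here $S=\{4,5\}$. Lowering the fourth mean by $2\kappa\epsilon$ causes an error, so the exponent is $O(\kappa^2\epsilon^2)$. Every other partition violates \eqref{eq:cluster} by an amount of order $\kappa^2$, so $\alpha^*$ is of order $\kappa^2$. The efficiency of that test can therefore be arbitrarily small.
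\end{example}

\section{Matching-Based Tests}\label{sec:tests}

In this section, we construct tests whose efficiency is proportional to their running time.

The idea is to measure how far $\gamma$ is from satisfying \eqref{eq:cluster} for a candidate set. One atypical sequence can spoil many pairs, so violations should be counted only along a matching. Then each sequence is charged a bounded number of times. The test examines a random fraction $\rho$ of the pairs, together with all pairs that meet a small reference set.

Let $k=2|\Y|+1$, and define feature vectors of dimension at most $k$ by
\[
\phi_i=\Big((\gamma_i(y))_y,\ (\log\gamma_i(y))_y,\ \sum_y\gamma_i(y)\log\gamma_i(y)\Big)
\]
in the KL model, and $\phi_i=(1,\sqrt{\gamma_i})$ in the Hellinger model. For every constant $r$, the quantity $r-\Delta(\gamma_i,\gamma_j)$ is a bilinear function of $(\phi_i,\phi_j)$.

\begin{algorithm}[ht]
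\caption{Matching-based test $\delta_\rho$}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $\gamma_1,\dots,\gamma_M$ and a sampling rate $\rho\in[0,1]$.
\State \textbf{Output:} A set of outlying sequences.
\State \textbf{Initialization:}
\State Write $\Delta^+_{ij}$ and $\Delta^-_{ij}$ for the larger and smaller of $\Delta(\gamma_i,\gamma_j)$, $\Delta(\gamma_j,\gamma_i)$.
\State Starting from index $1$, repeatedly add as a center the index farthest in $\Delta^-$ from the current centers. Stop at $2k+1$ centers, or when that distance is zero.
\State Form \emph{cells} by attaching each index to its nearest center in $\Delta^-$.
\State Find a \emph{basis} of at most $k$ indices whose feature vectors generate every $\phi_i$ with coefficients in $[-2,2]$.
\State Let $E$ contain every unordered pair that includes a center or a basis index, and every other pair independently with probability $\rho$.
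\State \textbf{Method:}
\For{each $S\in\cS$ that is a union of cells}
\State Scan the unseparated pairs of $E$ in decreasing order of $\Delta^+$, keeping each pair that is disjoint from those already kept. Let $a_1\ge a_2\ge\cdots$ be the kept values.
\State Do the same afresh for the separated pairs, in increasing order of $\Delta^-$, obtaining $b_1\le b_2\le\cdots$.
\State $\mathrm{score}(S)\leftarrow\sum_l(a_l-b_l)_+^2$, over the indices $l$ present in both lists.
\EndFor
\State \textbf{Return} a set with the smallest score.
\end{algorithmic}
\end{algorithm}

The test is given in Algorithm \ref{alg}. Its seed consists of one coin for each pair. If a feature is undefined or there is no candidate set, the output is arbitrary. The basis is a $2$-approximate barycentric spanner, which can be found with $O(k^2\log k)$ maximizations of linear functions over the vectors $\phi_i$ \cite{ak}.

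\begin{theorem}\label{thm:ach}
For every seed, $\delta_\rho$ is universally exponentially consistent in both models. There is an absolute constant $c_0$ such that $\delta_\rho$ is
\[
\lambda^{c_0}\max\{\rho,1/M\}\text{-efficient}
\]
at every $p\in\cC_S$ in the Hellinger model, and at every $p\in\cC_S$ with $r(p)\le\lambda^{c_0}$ in the KL model. Its expected time complexity is $2^{O(|\Y|)}(M+\rho M^2)\log M$. The tests $\delta_0$ and $\delta_1$ are deterministic, and $\delta_0$ has time complexity $2^{O(|\Y|)}M$.
\end{theorem}

\begin{proof}[Proof sketch]
A rank argument shows that the true set is a union of cells, and its score is bounded by the total noise. If a wrong set has a smaller score, the basis forces all pairs on which the two sets disagree to have almost the same divergence. We then move each distribution by an amount proportional to its own violation and obtain a rival. Its cost is controlled by the score over all pairs, of which the sample sees a fraction $\rho$. The complete proof is in Appendix \ref{app:ach}.
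\end{proof}

\section{Limits of Low-Complexity Tests}\label{sec:lower}

\subsection{Subquadratic Time}

We first show that the dependence on $M$ in Theorem \ref{thm:ach} cannot be improved. We use the randomized strong exponential time hypothesis (SETH). It states that for every $\epsilon>0$ there is a clause width for which no bounded-error algorithm decides satisfiability of CNF formulas with $g$ variables in time $O(2^{(1-\epsilon)g})$.

\begin{theorem}\label{thm:seth}
Assume SETH, and let $1\le a<2$ and $\epsilon>0$. In either model, no test with expected time complexity $O(M^a)$ is $M^{a-2+\epsilon}$-efficient, for all large $M$, at all instances in $\bigcup_S\cC_S$ with
\[
|\Y|\le(\log\log M)^5,\qquad\lambda(p)\ge\frac1{2|\Y|},\qquad r(p)\le\frac1M .
\]
\end{theorem}

\begin{proof}[Proof sketch]
A formula with $g$ variables is encoded in an input $q$. If the formula is unsatisfiable, then $q\in\cC_{S'}$. If it is satisfiable, about $L=M^2/2^g$ disjoint pairs violate \eqref{eq:cluster} for $S'$, whereas moving one distribution places $q$ in another class. A test with efficiency well above $1/L$ must distinguish these cases. The complete proof is in Appendix \ref{app:seth}.
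\end{proof}

These instances satisfy the hypothesis of Theorem \ref{thm:ach} for large $M$, and both $\lambda^{-c_0}$ and $2^{O(|\Y|)}$ are $M^{o(1)}$. On this class, therefore, \emph{the best efficiency in time $M^{a+o(1)}$ is $M^{a-2\pm o(1)}$ for every $a\in[1,2]$}.

\subsection{Polynomial Time}

The exhaustive test loses only a factor logarithmic in $1/\lambda$. We next show that in the unrestricted KL model, every polynomial-time test loses a power of $1/\lambda$.

\begin{theorem}\label{thm:np}
Consider the KL model, and assume $\mathrm{NP}\ne\mathrm{RP}$. For every integer $c\ge2$ and every deterministic polynomial-time test $\delta$, there are instances with arbitrarily large $M$, $|\Y|=O(M)$ and $\log(1/\lambda)=O(M^c)$, for which
\[
\alpha(\delta_{\rm ex},p)\ge M^{-O(c)}\qquad\text{and}\qquad\alpha(\delta,p)=O\big(e^{-M^c}\big).
\]
\end{theorem}

\begin{proof}[Proof sketch]
The probabilities of symbols that have not appeared act as free variables in \eqref{eq:cluster}. Finding the partition for which they can be filled in amounts to solving a 3-CNF formula with a unique solution. The complete proof is in Appendix \ref{app:np}.
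\end{proof}

\section{Densely Populated Clusters}\label{sec:dense}

The hard instances above satisfy \eqref{eq:cluster} with a very small margin. We now fix the alphabet, consider the KL model with a fixed margin, and show that linear time suffices when each distribution has many close neighbors.

Group the indices into \emph{boxes} according to the vector $\lfloor m\gamma_i\rfloor$, where $m=\lceil\log\log(M+16)\rceil$. For an index set $I$, let $\mathrm{Rep}(I)$ contain one $\gamma_i$, $i\in I$, from each box with at least $\log M$ members in $I$. If there is no such box, take any one $\gamma_i$, $i\in I$. Given a set $R$ of pmfs, each box selects the $c\in R$ minimizing $D(\gamma_j\|c)$ for one fixed member $j$. We put $d_i(R)=D(\gamma_i\|c)$ for all its members $i$.

\emph{Known $T=|S|$.} Rank the indices by increasing $D(\gamma_i\|c)$ for some $c\in\mathrm{Rep}(\{1,\dots,M\})$, and let $I_1$ consist of ranks $T+1,\dots,M-T$. Take $c'\in\mathrm{Rep}(I_1)$, and let $I_2$ be the $M-T$ indices with smallest $D(\gamma_i\|c')$. The test $\delta_{\rm kn}$ returns the $T$ indices with largest $d_i(\mathrm{Rep}(I_2))$.

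\emph{Unknown $T$.} Let $R=\mathrm{Rep}(\{1,\dots,M\})$. If $\max_id_i(R)>\max_{c,c'\in R}D(c\|c')$, add a maximizing $\gamma_i$ to $R$. Split $R$ into $R_1,R_2$ by the one-step rule of \cite{bzv}: take any $c_1\in R$, let $c_2\in R$ maximize $D(c_2\|c_1)$, and assign each $c$ according to the smaller of $D(c\|c_1)$ and $D(c\|c_2)$. The test $\delta_{\rm un}$ assigns $i$ according to the smaller of $d_i(R_1)$ and $d_i(R_2)$, and returns the smaller group.

Call $p_i$ \emph{$\eta$-crowded} if at least $\log^2M$ of the distributions $p_j$ lie within $\ell_1$-distance $\eta$ of it. Let $B$ and $C$ denote the Bhattacharyya distance and the Chernoff information.

\begin{theorem}\label{thm:dense}
The tests $\delta_{\rm kn}$ and $\delta_{\rm un}$ are universally exponentially consistent and have time complexity $O(M)$. For all $\lambda_0,\kappa,\epsilon>0$ there are $\eta>0$ and $M_0$ with the following property. Let $M\ge M_0$, and let $p\in\cC_S$ have $\lambda(p)\ge\lambda_0$ and satisfy \eqref{eq:cluster} with a gap of at least $\kappa$.
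\begin{enumerate}
\item If $M-2T\ge\log^2M$ and every typical distribution is $\eta$-crowded, then
\[
\alpha(\delta_{\rm kn},p)\ge\min_{i\in S,\,j\notin S}2B(p_i,p_j)-\epsilon .
\]
\item If every distribution is $\eta$-crowded, then
\[
\alpha(\delta_{\rm un},p)\ge\min_{i\in S,\,j\notin S}C(p_i,p_j)-\epsilon .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
At a bounded exponent, only a bounded number of empirical distributions can move appreciably. The representatives therefore trace the clusters accurately. The complete proof is in Appendix \ref{app:dense}.
\end{proof}

Both limits are best possible in the following sense. Let $(i,j)$ attain the minimum. Obtain $p'$ by exchanging $p_i$ and $p_j$ in the first case, and by replacing $p_i$ with $p_j$ in the second. The stated minimum is the Chernoff information between $p$ and $p'$. No test exceeds it at both instances, even if it is told that one of the two is in force \cite{ct}.

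\section{Conclusion}\label{sec:con}

We have determined the tradeoff between time complexity and error exponent for outlying sequence detection with close clusters of distinct distributions. Under SETH, and up to factors $M^{o(1)}$, linear time retains a fraction $1/M$ of the optimal exponent in the worst case, and quadratic time is necessary and sufficient to remove this loss. We have also shown that rare symbols make the optimal exponent computationally inaccessible, while dense clusters allow asymptotically optimal linear-time tests.

We have not optimized the dependence on $\lambda$, and our converse needs a slowly growing alphabet. We also do not know whether the efficiency of Theorem \ref{thm:ach} is attainable in the KL model without the condition $r(p)\le\lambda^{c_0}$.

\appendix
\section*{Appendix}
\section{Useful Lemmas}\label{app:lem}

\begin{lemma}\label{lem:types}
Let $p\in\cC_S$. If $\delta(q)=S$ whenever $D(q\|p)<\beta$, then $\alpha(\delta,p)\ge\beta$. If $\delta(q)\ne S$ for some rational $q$, then $\alpha(\delta,p)\le D(q\|p)$.
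\end{lemma}

\begin{proof}
There are at most $(n+1)^{M|\Y|}$ tuples of types. Each such $q$ has probability between $(n+1)^{-M|\Y|}e^{-nD(q\|p)}$ and $e^{-nD(q\|p)}$ \cite{ct}. A rational $q$ is a tuple of types for infinitely many $n$.
\end{proof}

Write $d(x,y)=x\log(x/y)-x+y\ge0$, so that $D$ is a sum of terms $d$.

\begin{lemma}\label{lem:hd}
For every tuple $q$, $\ h(q,p)\le D(q\|p)\le\big(9+4\log(1/\lambda(p))\big)h(q,p)$.
\end{lemma}

\begin{proof}
From $\log u\ge2(1-u^{-1/2})$ we get $d(x,y)\ge(\sqrt x-\sqrt y)^2$. If $x\le4y$, then $d(x,y)\le(x-y)^2/y\le9(\sqrt x-\sqrt y)^2$. Otherwise $d(x,y)\le x\log(1/\lambda)$ and $x\le4(\sqrt x-\sqrt y)^2$.
\end{proof}

Fix a tuple $q$, a set $S$ and a set of pairs $E$. A \emph{cover} consists of a threshold $s$ and numbers $t_i\ge0$ such that, for both orders of every pair in $E$,
\[
\Delta(q_i,q_j)\ \begin{cases}\ge s-t_i-t_j&\text{if $S$ separates $i,j$,}\\ \le s+t_i+t_j&\text{otherwise.}\end{cases}
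\]

\begin{lemma}\label{lem:cover}
Every cover satisfies $\mathrm{score}(S)\le8\sum_it_i^2$. Some cover satisfies $\sum_it_i^2\le2\,\mathrm{score}(S)$. If $a_1>b_1$, the latter also has $s\in[b_1,a_1]$ and $t_i\le a_1-b_1$.
\end{lemma}

\begin{proof}
Each $a_l-b_l$ is at most a sum of four terms $t_i$, and each index occurs at most once in each list. The Cauchy--Schwarz inequality gives the first claim.

For the second, put $a_0=\infty$ and $b_0=-\infty$. Past the ends of the lists, put $a_l=-\infty$ and $b_l=\infty$. Let $l^*$ be the first $l$ with $a_l\le b_l$, and choose a real $s$ with
\[
\max\{a_{l^*},b_{l^*-1}\}\le s\le\min\{b_{l^*},a_{l^*-1}\}.
\]
The squares of the violations $(a_l-s)_+$ and $(s-b_l)_+$ sum to at most the score. Let $t_i$ be the largest violation of a kept pair containing $i$, or zero if there is none. Every discarded pair meets a kept pair whose violation is at least as large, so this is a cover with the stated properties.
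\end{proof}

\begin{lemma}\label{lem:pure}
Suppose that $\Delta(q_i,q_j)\ge r-v$ for pairs separated by $S$ and $\Delta(q_i,q_j)\le r+v$ for the other pairs, where $0\le kv<r$. Then $S$ is a union of the cells computed from $q$.
\end{lemma}

\begin{proof}
Otherwise some index is separated from its nearest center, and so has $\Delta^-$-distance at least $r-v$ from every center. There are then $2k+1$ centers at pairwise distances at least $r-v$, and $k+1$ of them lie on one side of $S$. On these, the matrix $r-\Delta(q_i,q_j)$ has diagonal $r$ and off-diagonal entries in $[-v,v]$. It is strictly diagonally dominant, hence nonsingular. But bilinearity bounds its rank by $k$.
\end{proof}

\section{Proof of Theorem \ref{thm:ach}}\label{app:ach}

If $\gamma\in\cC_S$, the first two centers are separated by $S$, so $S$ is a union of cells. Its score is zero, while every other candidate has $a_1>b_1$ because $E$ contains all pairs of centers. Since $\cC_S$ is open, Lemma \ref{lem:types} gives exponential consistency.

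There are at most $2^{2k+1}$ candidates, and each requires sorting $E$. When $\rho=0$, each list keeps at most $3k+1$ pairs, which can be found by repeated scans. This gives the time bounds.

We now prove efficiency. Fix $p\in\cC_S$, and put $r=r(p)$, $\bar\rho=\max\{\rho,1/M\}$ and $\theta=\lambda^{c_0/4}$. Write $X\lesssim Y$ if $X\le\lambda^{-c}Y$ for an absolute constant $c$ \emph{independent of $c_0$}. We have $\lambda\le1/2$ and $k\le3/\lambda$. Hence, for large $c_0$, a quantity that is $\lesssim\theta$ is smaller than any fixed power of $\lambda$ or $1/k$.

Let $x_i=\sqrt{p_i}$. Since $h\le2\Delta$, all $x_i$ lie within $3\sqrt{2r}<5\sqrt r$ of $x_1$. In square-root coordinates, on the ball of radius $6\sqrt r$ about $x_1$,
\begin{equation}\label{eq:psi}
\Delta(x,x')=\|x-x'\|^2+\psi(x,x'),\qquad|\psi|\lesssim\theta^2r,\quad\|\nabla\psi\|\lesssim\theta^2\sqrt r .
\end{equation}
In the Hellinger model $\psi=0$. In the KL model we extend $\Delta$ as $\frac12\sum_yd(x(y)^2,x'(y)^2)$. Since $r\le\theta^4$, all coordinates in the ball are at least $\sqrt\lambda/2$. Taylor's formula then gives $|\psi|=O(r^{3/2}/\sqrt\lambda)$ and $\|\nabla\psi\|=O(r/\sqrt\lambda)$.

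For $S'\in\cS\setminus\{S\}$, call a pair \emph{crossing} if exactly one of $S,S'$ separates it. Equivalently, exactly one of its indices lies in $S\triangle S'$. Put
\[
v(S')=\max_{i,j\text{ crossing}}|\Delta(p_i,p_j)-r|,
\]
and call $S'$ a \emph{near tie} if $v(S')\le\theta r$. Let $\Sigma(S')$ be the score of $S'$ computed from $p$ using \emph{all} pairs. The lists in this computation satisfy
\begin{equation}\label{eq:ab}
r-v(S')\le b_1<r\le a_1\le r+v(S').
\end{equation}

\paragraph{Step 1: A near tie gives a rival.}
We show that every near tie satisfies
\begin{equation}\label{eq:repair}
\alpha^*(p)\lesssim\Sigma(S')/r .
\end{equation}
In this step, ``side'' refers to $S'$. Lemma \ref{lem:cover} and \eqref{eq:ab} give a cover of $S'$ on all pairs. After slightly increasing the $t_i$, it satisfies $|s-r|\le\theta r$, $0<t_i\le3\theta r$ and $\sum_it_i^2\le3\Sigma(S')$.

Let $G_{jl}=r-\|x_j-x_l\|^2=r-2+2\langle x_j,x_l\rangle$. This matrix has rank at most $k$. By \eqref{eq:psi}, $G_{jl}\ge-2\theta r$ for indices on the same side, and $G_{jl}\le2\theta r$ for indices on opposite sides. Call a pair \emph{active} if $|G_{jl}|\le\eta r$, where $\eta=1/(20k^2)$.

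Fix $i$. Among the indices on the side of $i$ that are active with $i$, take a maximal subset $N_+$ whose distinct members satisfy $G_{jl}\le r/(2k)$. Define $N_-$ in the same way on the other side. Diagonal dominance gives $|N_\pm|\le k$. If $j$ is active with $i$ and $N$ is the subset on its side, maximality gives an $l\in N$ with $G_{lj}>r/(2k)$. Hence
\begin{equation}\label{eq:net}
\frac1{|N|}\sum_{l\in N}G_{lj}\ge\frac r{2k^2}-2\theta r .
\end{equation}
Let $z_j=x_j-\langle x_i,x_j\rangle x_i$. For $j,l$ active with $i$, expanding $\langle z_j,z_l\rangle$ gives
\begin{equation}\label{eq:tan}
\Big|\langle z_j,z_l\rangle-\frac r2\Big(1-\frac r2\Big)-\frac{G_{jl}}2\Big|\le\eta r .
\end{equation}
Let $w_i$ be the average of $z_l$ over $N_+$ minus its average over $N_-$, where an empty average is zero. Then $w_i\perp x_i$ and $\|w_i\|\le3\sqrt r$. In $\langle w_i,z_j\rangle$, the nonnegative constant $\frac r2(1-\frac r2)$ either cancels or has the favorable sign. So \eqref{eq:net} and \eqref{eq:tan} give, for every $j$ active with $i$,
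\[
\pm\langle w_i,x_j-x_i\rangle=\pm\langle w_i,z_j\rangle\ge\frac r{4k^2}-2\theta r-2\eta r\ge\frac r{8k^2},
\]
with the sign $+$ on the side of $i$ and $-$ on the other side.

Let $x_i'$ be the normalization of $x_i+(8k^2t_i/r)w_i$. Then $\|x_i'-x_i\|\lesssim t_i/\sqrt r\lesssim\theta\sqrt r$, so $x_i'$ is the square root of a pmf $p_i'$ with full support.

For an active pair, the first-order change in $\|x_i-x_j\|^2$ is at least $2(t_i+t_j)$ in the direction required by $S'$. The second-order terms and the change in $\psi$ are $\lesssim\theta(t_i+t_j)$. Both orders of the pair therefore end strictly on the correct side of $s$. An inactive pair is not crossing, starts at least $\eta r/2$ on the correct side of $s$, and changes by $\lesssim\theta r$. Thus $p'\in\cC_{S'}$. Lemma \ref{lem:hd} gives $D(p'\|p)\lesssim\sum_it_i^2/r$, which proves \eqref{eq:repair}.

\paragraph{Step 2: Good seeds.}
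By Lemma \ref{lem:pure}, every near tie is a union of the cells computed from $p$. There are thus at most $2^{2k+1}$ near ties. For each one, put $v=v(S')$, take the lists defining $\Sigma(S')$, and choose $s^*\in[b_1,a_1]$ such that
\begin{equation}\label{eq:U}
\sum_l(a_l-s^*)_+^2=\sum_l(s^*-b_l)_+^2\triangleq U .
\end{equation}
Then $\Sigma(S')\le4U$, and every term in \eqref{eq:U} is at most $4v^2$.

Call the seed \emph{good} if, for every near tie, the sampled pairs contribute at least $\rho U/2-64kv^2$ to each of the two sums. This is automatic if $\rho U\le128kv^2$. Otherwise, by the Chernoff bound, it fails for a given sum with probability at most $e^{-\rho U/(32v^2)}\le e^{-4k}$. The seed is therefore good with probability at least $1-4^{k+1}e^{-4k}>0.9$. It is always good when $\rho\in\{0,1\}$. Note that goodness depends on $p$ but not on $\gamma$.

\paragraph{Step 3: An erroneous output is a near tie.}
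Fix a good seed, and suppose that
\begin{equation}\label{eq:ball}
D(\gamma\|p)<\lambda^{c_0}\bar\rho\,\alpha^*(p).
\end{equation}
Exchanging a typical and an outlying distribution gives a rival, so $\alpha^*(p)\lesssim r$. Put $e_i=25\sqrt r\,\|\sqrt{\gamma_i}-x_i\|$ and $\tau^2=\sum_ie_i^2$. Then
\begin{equation}\label{eq:tau}
\tau^2\le625\,rD(\gamma\|p)\lesssim\theta^4r^2 .
\end{equation}
In particular, $\gamma$ has full support, and \eqref{eq:psi} gives $|\Delta(\gamma_i,\gamma_j)-\Delta(p_i,p_j)|\le e_i+e_j$.

By Lemma \ref{lem:pure}, $S$ is a candidate. By Lemma \ref{lem:cover}, its score is at most $8\tau^2$. Suppose that the output is $S'\ne S$. Apply Lemma \ref{lem:cover} to $S'$ and add $e_i$ to the resulting numbers. This gives a cover $(s,t)$ of $S'$ on $E$, for the \emph{true} instance $p$, with
\begin{equation}\label{eq:t}
\sum_it_i^2\le25\tau^2 .
\end{equation}
Each of $S,S'$ separates a pair of centers that the other does not, so $|s-r|=O(\tau)$. For a crossing pair in $E$, one bound on the divergence comes from $S$ and the opposite bound from the cover. Hence $|\Delta(\gamma_i,\gamma_j)-r|=O(\tau)$ for these pairs.

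We extend this to all crossing pairs. Write $r-\Delta(\gamma_i,\gamma_j)=[\phi_i,\phi_j]$, where $[\cdot,\cdot]$ is bilinear. Let $X$ be $S\triangle S'$ or its complement, and let $i\in X$, $j\notin X$. Expand $\phi_i=f+f'$ and $\phi_j=g+g'$ in the basis, where $f,g$ use the basis indices in $X$ and $f',g'$ use the others. Then
\[
[\phi_i,\phi_j]=[f,\phi_j]+[f',g]+[\phi_i,g']-[f,g'] .
\]
Each term on the right is a combination, with bounded coefficients, of at most $k^2$ values on crossing pairs in $E$. Thus $v(S')=O(k^2\tau)$, and $S'$ is a near tie by \eqref{eq:tau}.

\paragraph{Step 4: Conclusion.}
By \eqref{eq:ab}, $\Sigma(S')\le2Mv(S')^2\lesssim M\tau^2$.

If $s\le s^*$, each sampled pair $\{i,j\}$ in the first sum of \eqref{eq:U} contributes at most $(t_i+t_j)^2$. If $s\ge s^*$, the same holds for the second sum. The pairs in a sum are disjoint, so goodness and \eqref{eq:t} give
\[
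\rho\,\Sigma(S')/8-64k\,v(S')^2\le50\tau^2 .
\]
Combining the two bounds, $\bar\rho\,\Sigma(S')\lesssim\tau^2$. By \eqref{eq:repair} and \eqref{eq:tau}, $\bar\rho\,\alpha^*(p)\lesssim D(\gamma\|p)$. For large $c_0$ this contradicts \eqref{eq:ball}. The output is therefore $S$ whenever \eqref{eq:ball} holds, and Lemma \ref{lem:types} completes the proof.

\section{Proof of Theorem \ref{thm:seth}}\label{app:seth}

Suppose that such a test exists. We may assume $\epsilon<2-a$. By the sparsification lemma \cite{ipz}, a CNF formula of fixed width on $g$ variables can be written as a disjunction of $2^{\epsilon'g}$ formulas of that width with $O(g)$ clauses each, in time $2^{\epsilon'g}g^{O(1)}$, for any fixed $\epsilon'>0$. It suffices to decide one such formula $\Phi(x_1,x_2)$, where $x_1$ and $x_2$ have $g/2$ bits each.

\paragraph{Step 1: From one solution to a large matching.}
Choose an even $\ell\le g$ such that $N=2^{(g+\ell)/2}$ and $L=2^\ell$ satisfy $L=\Theta(N^{2-a-\epsilon/2})$. Then
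\begin{equation}\label{eq:size}
2^g=N^2/L=\Theta(N^{a+\epsilon/2}).
\end{equation}
Introduce strings $u_1,u_2$ of $\ell/2$ bits, padded with zeros, and consider $\Phi(x_1\oplus u_2,\,x_2\oplus u_1)$. This is again a CNF formula with $O(g)$ clauses. To each left assignment $(x_1,u_1)$ and each right assignment $(x_2,u_2)$, attach the indicator vector of the clauses that it does not satisfy \cite{w05}. There are $N$ vectors on each side, and orthogonal pairs correspond to satisfying assignments. A solution $(x_1^*,x_2^*)$ of $\Phi$ yields the $L$ \emph{disjoint} orthogonal pairs
\[
(x_1^*\oplus u_2,\,u_1),\qquad(x_2^*\oplus u_1,\,u_2).
\]

\paragraph{Step 2: Reducing the dimension.}
Following \cite{w18}, cut each vector into $m=\lceil\log^2g\rceil$ blocks. Assign to each position in a block a distinct prime larger than $m$ and of size $g^{O(1)}$. The product of these primes is $P=2^{o(g)}$. Replace each block by the integer in $[0,P)$ whose residues are its bits. The original vectors are orthogonal exactly when the resulting $X,Y\in\mathbb Z^m$ have $\langle X,Y\rangle\in\{0,P,\dots,mP^2\}$.

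For each of these $2^{o(g)}$ targets $z$, put
\[
\tilde X=\big((X,1)^{\otimes2},0\big),\qquad\tilde Y=\big((Y,-z)^{\otimes2},1\big),
\]
so that $\langle\tilde X,\tilde Y\rangle=(\langle X,Y\rangle-z)^2$. Add $L$ \emph{dummy} left vectors $(0,\dots,0,1)$, which have inner product $1$ with every $\tilde Y$. All norms are $N^{o(1)}$. If $\Phi$ is unsatisfiable, all left--right inner products are at least $1$, for every target. Otherwise some target has $L'=LN^{-o(1)}$ disjoint pairs with inner product zero, where $L'\le L$.

\paragraph{Step 3: The input to the test.}
Let $\nu=N^{-2}$, and let $\mathbf e_1,\dots,\mathbf e_4$ be new orthonormal directions. Take the following $M=2N+2L+1$ points:
\begin{align*}
U&:\ \sqrt{1-\nu\|\tilde X\|^2}\,\mathbf e_1+\sqrt\nu\,\tilde X, & W&:\ L\text{ copies of }\sqrt{1-\nu}\,\mathbf e_3,\\
V&:\ \sqrt{1-\nu\|\tilde Y\|^2}\,\mathbf e_2+\sqrt\nu\,\tilde Y, & b&=\sqrt{1-\nu}\,\mathbf e_4 .
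\end{align*}
Each group has diameter $o(1)$. The squared distances are $2-2\nu\langle\tilde X,\tilde Y\rangle$ between $U$ and $V$, $2-2\nu$ between $W$ and $b$, and $2-\nu$ between $U\cup V$ and $W\cup\{b\}$.

Round the coordinates to multiples of $N^{-4}$, and map a point $x$ to the pmf $\frac1{|\Y|}\mathbf 1+\kappa(x,-x)$, where $\kappa=N^{-3}$. Call the resulting tuple $q$. Here $|\Y|=O((\log\log M)^4)$, and the bounds on $\lambda$ and $r$ in the theorem hold for the instances below.

Measure Euclidean distances between pmfs in units of $\sqrt2\kappa$. For all pmfs within $O(1)$ units of the uniform pmf, $\Delta$ equals $|\Y|\kappa^2/2$ times the squared distance, with relative error $O(\kappa|\Y|)=o(\nu)$. Rounding also changes squared distances by $o(\nu)$.

If $\Phi$ is unsatisfiable, then $q\in\cC_{W\cup\{b\}}$. By Lemma \ref{lem:types} with $p=q$, the test returns $W\cup\{b\}$ on $q$ with probability at least $0.9$.

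\paragraph{Step 4: The satisfiable case.}
Take a target with $L'$ disjoint zero pairs. Obtain $p$ from $q$ by moving $b$ to $\sqrt{1+2\nu}\,\mathbf e_4$. The squared distances from $b$ are now at least $2+\nu$, and all others are at most $2$. Hence $p\in\cC_{\{b\}}$ and $D(q\|p)=O(|\Y|\kappa^2\nu^2)$. We claim that
\begin{equation}\label{eq:far}
\alpha^*(p)\ge10^{-4}L'\kappa^2\nu^2 .
\end{equation}

Suppose that a rival has smaller divergence from $p$. By Pinsker's inequality, each of its points has moved by $o(1)$ units, and fewer than $L'$ have moved by more than $\nu/100$. So there are a zero pair $(x,y)\in U\times V$, a dummy $x_0$ and a point $w\in W$ that have each moved by at most $\nu/100$. Their squared distances have changed by less than $\nu/10$.

Some two points from different groups are on the same side of the rival partition, so \eqref{eq:cluster} prevents any group from being split. Since the rival set is not $\{b\}$, the groups $U,V,W$ are not all on one side. There are two cases.
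\begin{itemize}
\item If $U$ and $V$ are together, the unseparated pair $(x,y)$, at squared distance about $2$, is farther apart than the separated pair $(x,w)$, at about $2-\nu$.
\item If $U$ and $V$ are apart, the separated pair $(x_0,y)$, at about $2-2\nu$, is closer than whichever of $(x,w)$ and $(y,w)$ is unseparated, at about $2-\nu$.
\end{itemize}
Both contradict \eqref{eq:cluster}, which proves \eqref{eq:far}.

It follows that $M^{a-2+\epsilon}\alpha^*(p)\ge M^{\epsilon/2-o(1)}D(q\|p)>D(q\|p)$. By Lemma \ref{lem:types}, the test returns $\{b\}$ on $q$ with probability at least $0.9$.

Run the test $O(g)$ times for each target, and declare $\Phi$ satisfiable if the majority output is $\{b\}$ for some target. By \eqref{eq:size}, the expected time is $N^{a+o(1)}=2^{ga/(a+\epsilon/2)+o(g)}$. The constant $a/(a+\epsilon/2)<1$ does not depend on the clause width. Taking $\epsilon'$ small contradicts SETH.

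\section{Proof of Theorem \ref{thm:np}}\label{app:np}

Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds the solution of every uniquely satisfiable 3-CNF formula \cite{vv}. Given such a formula with at least two clauses, create an index $o$, one index for each literal, and one for each clause. Let $M$ be their number and $m=M^{-c}$. Let $\omega$ be a small rational constant and $A=\log(1/\omega)$. Terms $O(1)$ below are bounded independently of $A$ once $M$ is large.

We specify pmfs by weights with total $M^2$, and write $D_{ij}$ for $M^2$ times the divergence of pmf $i$ from pmf $j$. This is the sum of $d(\cdot,\cdot)$ over the corresponding weights. The tuple $q$ uses the following symbols.
\begin{itemize}
\item For each literal $l$, a heavy symbol with weight $1$ in $l$, weight $\omega$ in its negation $\bar l$, and weight $1/100$ in every other index.
\item A heavy symbol $u$ with weight $\omega$ in $o$, $1/4$ in literals and $1/2$ in clauses.
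\item Light symbols $y_l,y_l'$ for each literal $l$, and a light symbol $y_o'$. Literal $l$ gives weight $m$ to $y_l$ and $y_l'$. A clause gives weight $m/4$ to $y_l$ for each of its literals. Index $o$ gives weight $m$ to $y_o'$ and $m^2$ to the other light symbols. All remaining light weights are zero.
\item One heavy symbol carrying the remaining weight.
\end{itemize}
The heavy symbols contribute $A+O(1)$ to $D_{l\bar l}$. They contribute $A/4+O(1)$ to $D_{io}$ for a literal $i$, and $A/2+O(1)$ for a clause $i$. To every other $D_{ij}$ they contribute at most $A/100+O(1)$. These estimates persist when the weights change by at most $m^4$.

\paragraph{An instance close to $q$.}
Let $S$ consist of $o$ and the false literals. Then $S\in\cS$. Define $p$ by replacing each zero weight of $q$ by $e^{-1/m}$, with two exceptions where $e^{-2A/m}$ is used instead:
\begin{itemize}
\item the weight of $y_l$ in a false literal, when $l$ is true;
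\item the weight of $y_i'$ in an index outside $S$, when $i\in S$.
\end{itemize}
Also add $e^{-1/(2m)}$ to the weight of $u$ in each true literal, and adjust the last symbol to preserve the totals. Then $D(q\|p)=O(e^{-1/m})$ and $\log(1/\lambda)=O(M^c)$.

Let $j\ne o$. If $S$ separates $i$ and $j$, the exceptional weights give $D_{ij}\ge A/2-o(1)$; for a clause $i$, this uses one of its true literals. Otherwise $D_{ij}\le A/100+O(1)$.

Now let $j=o$. In $q$, all literals have the same value $D_{io}=A/4+O(1)$, by symmetry. Filling the zeros changes it by $o(e^{-1/(2m)})$, while the change in $u$ increases it by at least $e^{-1/(2m)}$ for true literals. Clauses have $D_{io}=A/2+O(1)$. Hence $p\in\cC_S$.

\paragraph{No rival is close to $q$.}
Let $p'\in\cC_{S'}$ have all weights within $m^4$ of those of $q$, and let $R$ be its smallest $D_{ij}$ over separated pairs. The light symbols contribute $o(1)$ to each $D_{io}$. Some index is separated from $o$, so $R\le A/2+O(1)$. Each literal is therefore separated from its negation. It follows that $R=A/4+O(1)$, and that every clause is separated from $o$.

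Suppose that all literals of some clause $i$ are on the side of $o$, and let $j$ be one of them. Let $e^{-\beta(y)}$ be the weight of a light symbol $y$ in $j$. If an index on the side of $j$ gives $y$ the weight $x\le1$, then $d(x,e^{-\beta(y)})<R$, and so $x\beta(y)\le R+1$. Applying this to $o$ gives $\beta(y)=O(A/m^2)$ for every light $y$. Applying it to a literal $l$ of the clause gives $m\beta(y_l)\le R+2$. Therefore
\[
D_{ij}\le\frac A{100}+O(1)+\frac34(R+2)+O(Mm^2A)<R
\]
for large $A$ and $M$. This contradicts the separation of $i$ and $j$.

Thus the literals separated from $o$ form a satisfying assignment, and uniqueness gives $S'=S$. Every rival of $p$ consequently differs from $p$ by at least $m^4/2$ in some weight. Pinsker's inequality and Theorem \ref{thm:opt} give $\alpha(\delta_{\rm ex},p)\ge M^{-O(c)}$.

If $\alpha(\delta,p)>D(q\|p)$ held for all sufficiently large such instances, Lemma \ref{lem:types} would give $\delta(q)=S$. Since $q$ is computed from the formula alone, this would find the satisfying assignment in polynomial time.

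\section{Proof of Theorem \ref{thm:dense}}\label{app:dense}

There are $o(\log M)$ boxes, so computing all $d_i(R)$ takes $O(M)$ time. The sets defined by ranks can be found by linear-time selection.

Suppose that $\gamma\in\cC_S$. In $\delta_{\rm kn}$, the indices on the side of $c$ are ranked first. So $I_1$ is typical, $I_2$ is the complement of $S$, and the output is $S$. In $\delta_{\rm un}$, if $R$ lies on one side, a point of the other side is added. The split and the assignment are then correct. This proves exponential consistency.

Let $\epsilon_1=\min\{\epsilon,\kappa\}/10$. Choose $\eta\le\lambda_0/6$ such that moving both arguments of $D(q\|c)$ by at most $3\eta$ in $\ell_1$ changes it by at most $\epsilon_1$, as long as the entries of $c$ are at least $\lambda_0/2$.

Both target exponents are at most $\log(1/\lambda_0)$, so we may assume $D(\gamma\|p)\le\log(1/\lambda_0)$. Call $i$ \emph{bad} if $\|\gamma_i-p_i\|_1>\eta$, and \emph{good} otherwise. By Pinsker's inequality, at most $b=2\eta^{-2}\log(1/\lambda_0)$ indices are bad. Take $M$ so large that $\log M>3b+2$, that boxes have diameter at most $\eta$, and that there are at most $\frac12\log M$ boxes.

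\paragraph{Known $T$.}
The box of $c$ contains a good index, so $c$ is within $2\eta$ of some $p_j$. The good indices on the side of $j$ therefore precede all other good indices. Hence $I_1$ contains at most $2b$ indices that are bad or outlying. Since $|I_1|\ge\log^2M$, some box has at least $\log M$ members in $I_1$, and $c'$ is within $2\eta$ of a typical distribution.

In turn, $I_2$ contains at most $2b$ indices that are bad or outlying, and misses at most $2b$ typical ones. Every member of $R=\mathrm{Rep}(I_2)$ is thus within $2\eta$ of a typical distribution. Conversely, each typical distribution has at least $\log^2M-3b$ good neighbors in $I_2$, and so is within $3\eta$ of $R$. With $f(q)=\min_{j\notin S}D(q\|p_j)$, we obtain $|d_i(R)-f(\gamma_i)|\le3\epsilon_1$ for all $i$.

An error implies $f(\gamma_i)\le f(\gamma_j)+6\epsilon_1$ for some $i\in S$ and $j\notin S$. Then
\begin{align*}
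D(\gamma\|p)&\ge D(\gamma_i\|p_i)+f(\gamma_j)\\
&\ge D(\gamma_i\|p_i)+f(\gamma_i)-\epsilon\ \ge\ \min_{j'\notin S}2B(p_i,p_{j'})-\epsilon,
\end{align*}
because $\min_q\{D(q\|\mu)+D(q\|\pi)\}=2B(\mu,\pi)$ \cite[Lemma 2]{lnv}. Lemma \ref{lem:types} gives the first claim.

\paragraph{Unknown $T$.}
Let $\chi$ be the stated minimum, and suppose that $D(\gamma\|p)<\chi-\epsilon$. As above, $R$ is within Hausdorff distance $3\eta$ of $\{p_1,\dots,p_M\}$. Since $C\le D$,
\[
d_i(R)\le D(\gamma_i\|p_i)+3\epsilon_1<\chi-\epsilon_1\le\max_{c,c'\in R}D(c\|c'),
\]
so nothing is added to $R$. The gap in \eqref{eq:cluster} ensures that $R$ is split according to the two clusters.

If $i$ were misassigned, then $D(\gamma_i\|p_j)\le D(\gamma_i\|p_i)+6\epsilon_1<\chi$ for some $j$ on the other side. This contradicts $C(p_i,p_j)=\min_q\max\{D(q\|p_i),D(q\|p_j)\}$ \cite{ct}. Lemma \ref{lem:types} gives the second claim.

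\end{document}
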